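# Learning Rate Transfer at All Time Horizons in Sketched Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which training horizons $T$ the gradient descent (GD) learning rate can be transferred from a width-$n$ sketched linear model with power-law spectrum. Transfer is *fast* when its cost at infinite width is negligible next to the loss gap between the two widths. Existing guarantees stop near $T=\sqrt n$. We find the order of the loss gap for every diverging horizon. Reusing the tuned learning rate is fast if and only if $T=o(\sqrt n)$, $T=o(\sqrt n\log\log n)$ or $T=o(\sqrt n\log n)$, according as the source exponent $\rho$ is below, equal to or above $1$. We then pass this threshold by tuning on a shorter run. For $\rho\ge1$ this is fast at every horizon. For $\rho<1$ it is fast outside the window $\sqrt n\lesssim T\lesssim n^{\alpha/2}$, where $\alpha$ is the capacity exponent. Inside that window, every rule that sees only the small model fails for almost every value of the top eigenvalue. Knowing that one eigenvalue restores fast transfer in all cases.

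## 1. Introduction

Learning rates for large networks are often chosen on a narrow proxy and then reused, following the $\mu$P recipe of Yang et al. [14]. Ghosh et al. [3] judge this practice by three quantities, which we write for width $n$ and horizon $T$.

- **Loss gap** $a_{n,T}$: the distance between the tuned losses at width $n$ and at infinite width.
- **Hyperparameter gap** $b_{n,T}$: the distance between the two optimal learning rates.
- **Transfer suboptimality gap** $c_{n,T}$: the excess loss of the infinite-width model when it uses the proxy's learning rate.

They call transfer *fast* if $c_{n,T}=o_p(a_{n,T})$.

For GD in sketched linear regression, Bietti et al. [1, Theorem 4] proved fast transfer when $T^{\chi(\rho)}=o(\sqrt n)$. Their exponent satisfies $\chi(\rho)>3$, so the horizon stays below $n^{1/6}$. The closest work to ours is the sequel by Wen et al. [13]. For polynomial horizons $T\asymp n^\gamma$, it places the boundary of fast transfer at $\gamma=1/2$. Sakai and Imaizumi [11] prove that $T=o(\sqrt n)$ suffices in a shallow linear network.

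A width-$n$ sketched model keeps improving until $T\approx n^\alpha$, with $\alpha>1$, so most of its training lies beyond $\sqrt n$. We ask where exactly the threshold is, and whether a proxy is of any use past it.

### 1.1. Our Contributions

Our results allow an arbitrary sequence $T=T_n\to\infty$ and require the power laws only up to constant factors.

**The exact threshold.** We obtain the order of $a_{n,T}$ with no restriction on $T$ (Theorem 1). We deduce (Theorem 2) that
$$c_{n,T}=o_p(a_{n,T})\iff T=o(\sqrt n\,\ell_n),\qquad \ell_n:=\begin{cases}1,&\rho<1,\\ \log\log n,&\rho=1,\\ \log n,&\rho>1.\end{cases}\tag{1}$$
For $\rho\ge1$ we also compute the limiting failure probability at the threshold.

**Transfer beyond the threshold.** The failure in (1) occurs because a long proxy run tunes the learning rate to the proxy's own random stability edge. Stopping the proxy after $o(\sqrt n\log n)$ steps leaves a safety margin. This gives fast transfer at every horizon if $\rho\ge1$, and outside $\sqrt n\lesssim T\lesssim n^{\alpha/2}$ if $\rho<1$ (Theorem 4).

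**A matching impossibility result.** In the remaining window, any rule based on the proxy alone is fast for at most a null set of values of the top eigenvalue (Theorem 5). If that eigenvalue is supplied, a simple rescaling is fast for all $\rho$ and all horizons (Theorem 6).

**Implications.** For $\rho\ge1$, the barrier near $\sqrt n$ is caused by training the proxy too long. In all regimes, no use of the proxy alone gives fast transfer at more horizons than a shortened run does.

## 2. Problem Setting

We use the model of [1]. The input $x\in\ell^2(\mathbb N)$ is centered with covariance $\Sigma$, where $\Sigma e_k=\lambda_ke_k$. The label is $\langle x,\beta_0\rangle$. The student is $\langle x,W_n\theta\rangle$, where $\theta\in\mathbb R^n$ and $W_n$ has i.i.d. $N(0,1/n)$ entries. Put $b=\Sigma^{1/2}\beta_0$, $X_n=\Sigma^{1/2}W_n$ and $A_n=X_nX_n^*$. Thus
$$(X_n\theta)_k=\sqrt{\lambda_k/n}\,\langle g_k,\theta\rangle,\qquad g_k\overset{\rm i.i.d.}{\sim}N(0,I_n).$$
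The population loss is $\frac12\|X_n\theta-b\|^2$. Each GD step multiplies the residual by $I-\eta A_n$, so $T$ steps from $\theta=0$ give
$$L_{n,T}(\eta)=\tfrac12\langle b,(I-\eta A_n)^{2T}b\rangle,\qquad L_{\infty,T}(\eta)=\tfrac12\langle b,(I-\eta\Sigma)^{2T}b\rangle .$$

**Assumption 1.** *For some $\alpha,\beta>1$ we have $\lambda_k\asymp k^{-\alpha}$ and $b_k^2\asymp k^{-\beta}$ over all $k\ge1$. Moreover $1=\lambda_1>\lambda_2\ge\lambda_3\ge\cdots$.*

This assumption is in force throughout, and it includes the exact power laws of [1]. The normalization $\lambda_1=1$ only fixes the unit of $\eta$. Set $\rho=(\beta-1)/\alpha$ and $s=1-1/\alpha$.

Both losses are almost surely strictly convex in $\eta$. Let $\eta_{n,T},\eta_{\infty,T}$ be their minimizers over $\eta\ge0$, and let $L^*_{n,T},L^*_{\infty,T}$ be the minima. With the regret $\mathcal R_T(\eta):=L_{\infty,T}(\eta)-L^*_{\infty,T}$,
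$$a_{n,T}=|L^*_{n,T}-L^*_{\infty,T}|,\qquad b_{n,T}=|\eta_{n,T}-\eta_{\infty,T}|,\qquad c_{n,T}=\mathcal R_T(\eta_{n,T}).$$

## 3. Transfer under a Common Time Horizon

Define a fluctuation scale $v$ and a bias scale $m$ by
$$v_{n,T}=\sqrt{\frac{q(T)}{nT^{\rho+1}}},\qquad m_{n,T}=\frac{q(T)}{nT^{s}},\qquad q(T)=\begin{cases}T^{1-\rho},&\rho<1,\\ \log T,&\rho=1,\\ 1,&\rho>1.\end{cases}$$
Put
$$\Delta_{n,T}=v_{n,T\wedge n^\alpha}+m_{n,T\wedge n^\alpha},\qquad \Gamma_{n,T}=T^\rho\Delta_{n,T},\qquad Z_n=\frac{\|g_1\|^2-n}{\sqrt{2n}}\Rightarrow N(0,1).$$
Since $L^*_{\infty,T}\asymp T^{-\rho}$, the number $\Gamma_{n,T}$ measures $\Delta_{n,T}$ relative to the optimal loss.

**Theorem 1 (Gaps at every horizon).** *For every sequence $T=T_n\to\infty$, we have $a_{n,T}=\Theta_p(\Delta_{n,T})$ and*
$$\eta_{n,T}-\eta_{\infty,T}=-\sqrt{8/n}\,\big(Z_n+o_p(1)\big)+O_p\big(T^{-1}\log(1+\Gamma_{n,T})\big).\tag{2}$$
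*If $T=o(n^\alpha)$, there are positive deterministic $\sigma_n\asymp v_{n,T}$ and $\mathfrak m_n\asymp m_{n,T}$, and variables $G_n\Rightarrow N(0,1)$, such that*
$$L^*_{n,T}-L^*_{\infty,T}=\sigma_nG_n+\mathfrak m_n+o_p(\Delta_{n,T}).\tag{3}$$

At $\rho=1$ the fluctuation is therefore of order $T^{-1}\sqrt{\log T/n}$, which [1] determined only up to a logarithmic factor.

**Theorem 2 (Exact threshold).** *Let $T=T_n\to\infty$. Then (1) holds. More precisely, suppose $T/(\sqrt n\,\ell_n)\to\tau\in[0,\infty]$, and fix $K\in(0,\infty)$.*

*(i) Let $\rho<1$. If $0<\tau<\infty$, then $c_{n,T}/a_{n,T}=\Theta_p(1)$. If $\tau=\infty$, then $\liminf\mathbb P(c_{n,T}>Ka_{n,T})\ge\frac12$.*

*(ii) Let $\rho\ge1$, and let $\Phi$ be the standard normal distribution function. Then*
$$\mathbb P(c_{n,T}>Ka_{n,T})\to\Phi\Big(-\frac{\kappa}{4\sqrt2\,\tau}\Big),\qquad 
\kappa=\begin{cases}\frac12,&\rho=1,\\[2pt] \min\big\{\frac12,\max\{\frac{\rho-1}4,\frac{\rho-s-1}2\}\big\},&\rho>1.\end{cases}$$
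*The limit is read as $0$ when $\tau=0$ and as $\frac12$ when $\tau=\infty$.*

The limit in (ii) does not depend on $K$. So for $\rho\ge1$, the transfer cost is asymptotically either negligible or much larger than the loss gap.

**Remark 3.** *In [1] the search is restricted to $\eta\in[1,2]$. Theorem 2 holds unchanged under that convention (Appendix G).*

## 4. Transfer beyond the Threshold

We now tune the proxy at a horizon $S\le T$ and use $\eta_{n,S}$ for $T$ steps of the large model. The benchmark remains the loss gap $a_{n,T}$ at the full horizon. The relevant condition is
$$\rho\ge1\qquad\text{or}\qquad \frac{\sqrt n}{T}+\frac{T}{n^{\alpha/2}}\to\infty.\tag{4}$$

**Theorem 4 (Fast transfer from a shortened run).** *Let $T=T_n\to\infty$ satisfy (4). There are deterministic horizons $S=S_n\le T$, depending only on $(n,T,\alpha,\beta)$, such that $S=o(\sqrt n\log n)$ and*
$$\mathcal R_T(\eta_{n,S})=o_p(a_{n,T}).$$
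*For $\rho>1$ one can take $S=\min\{T,\lceil\sqrt n\rceil\}$.*

For the converse, some feature of the problem must be unknown. Replace $\lambda_1$ by an unknown $\lambda\in[1,2]$, keeping $b$ and the other eigenvalues fixed. A *proxy rule* is a sequence of measurable, possibly randomized, functions $\tilde\eta_n$ of $X_n$. It may depend on $n,T,b,\lambda_2,\lambda_3,\dots$, but not on $\lambda$.

Such a rule knows the proxy's entire loss function, hence its Hessian and all its training curves. It does not see $W_n$ itself, which together with $X_n$ would reveal $\Sigma$. Under (4), the proxy rule of Theorem 4 is fast for every $\lambda$.

**Theorem 5 (No proxy rule does better).** *Let $T=T_n\to\infty$ violate (4). For every proxy rule, the set of $\lambda\in[1,2]$ for which $\mathcal R_T(\tilde\eta_n)=o_p(a_{n,T})$ has Lebesgue measure zero.*

The top eigenvalue is the only missing information.

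**Theorem 6 (Sharpness-normalized transfer).** *For every $\rho>0$ and every $T=T_n\to\infty$,*
$$\frac1{a_{n,T}}\,\mathcal R_T\Big(\frac{\lambda_{\max}(A_n)}{\lambda_{\max}(\Sigma)}\,\eta_{n,T}\Big)=O_p\Big(\frac1T+\frac{\log n}{\sqrt n}\Big).$$

A shortened run also serves targets of finite width.

**Corollary 7 (Finite targets).** *For every $\rho>0$ and all sequences of widths $N\ge n$ and horizons $T\ge n$,*
$$L_{N,T}\big(\eta_{n,\lceil\sqrt n\rceil}\big)=\big(1+O_p(n^{-1/2}\log n)\big)L^*_{N,T}.$$

**Remark 8.** *Wen et al. [13] also compare transfer with grid search at equal compute. Under compute-optimal scaling they obtain fast transfer in that sense exactly when $\beta\ge3\alpha$, which keeps the horizon at most of order the square root of the width. We do not analyze their criterion. Corollary 7 does show that a shortened proxy of arbitrarily slowly growing width attains the target's tuned loss to leading order, for all $\alpha,\beta>1$.*

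## Appendix A. Additional related works

The asymptotics of $\eta_{\infty,T}$ and the split of the loss gap into fluctuation and bias come from [1]. Wen et al. [13] sharpen this split by a resolvent expansion and identify the positive bias $T^{-s}/n$ for $\rho>1$. Our comparison with their results follows their Section 1.2. We claim no novelty for fast transfer at $T\asymp n^\gamma$, $\gamma<1/2$, under exact power laws. They also study shorter proxies, with horizons tied to width by a common power law.

The orders of the finite-width correction and of the approximation floor are familiar from scaling-law theory [2, 8, 10]. We need two-sided bounds on a difference of tuned losses for a single sketch, and we prove them directly.

Several ideas below are borrowed. Weighting a perturbation by the resolvent is the approach of relative perturbation theory [4]. Contours adapted to the regularization scale appear in [7]. The link between sharpness and transfer was observed in [9], and [11] shows that extreme eigenvalues drive the optimal learning rate in their model. Theorem 5 adapts Le Cam's two-point method and his principle that superefficiency is confined to null sets [12, Chapter 8].

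## Appendix B. Notations and basic bounds

Constants $c,C>0$ may depend on $(\Sigma,b)$. We write "w.h.p." for "with probability tending to one" and often drop the subscripts of $v,m,\Delta,\Gamma$. To prove a limit or a stochastic order, it suffices to prove it along a further subsequence of any given subsequence. We use this whenever we split into regimes of $T$.

The definitions give $v^2=T^{-1/\alpha}T^{-\rho}m$ and the following facts:
$$\begin{gathered}\Gamma\gtrsim n^{-1/2},\qquad \log(1+\Gamma)=O(\log T),\qquad v=o(T^{-\rho}+m),\\
\sqrt n\,\Gamma\to\infty\ \text{ if }\rho\ge1\text{ or }T\gg n^{\alpha/2},\qquad \Gamma\to0\ \text{ if }\rho\le1\text{ and }T\le n.\end{gathered}\tag{5}$$

### B.1. The top eigenvalue and the bulk

We use the following bound of [6]. If $\widehat H$ is the sample covariance of $n$ independent $N(0,H)$ vectors in a separable Hilbert space and $\|H\|\le1$, then
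$$\mathbb E\|\widehat H-H\|\le C\big(\sqrt{\operatorname{tr}H/n}+\operatorname{tr}H/n\big).\tag{6}$$
In particular $\|A_n-\Sigma\|=O_p(n^{-1/2})$.

Put $\Xi_{jk}=\langle g_j,g_k\rangle/n-\mathbf 1_{j=k}$. Let $\mu$ be the top eigenvalue of $A_n$, and let $w$ be the squared projection of $b$ on its eigenvector. Perturbation theory for a simple isolated eigenvalue [5] gives
$$\mu=1+\Xi_{11}+O_p(1/n),\qquad \Xi_{11}=\sqrt{2/n}\,Z_n,\qquad w=b_1^2+O_p(n^{-1/2}).\tag{7}$$
Let $\nu_n$ be the spectral measure of $A_n$ at $b$ with the atom $w\delta_\mu$ removed, and let $\nu=\sum_{k\ge2}b_k^2\delta_{\lambda_k}$. Fix $\vartheta\in(\lambda_2,1)$. W.h.p. both measures are supported in $[0,\vartheta)$.

### B.2. A contour and its test functions

Choose $\varepsilon\in(0,1)$ so small that $|1-\eta\zeta'|\le\varrho<1$ for all $\eta\in\mathcal I:=[\frac12,2+\varepsilon]$ and all $\zeta'$ on the segment joining $\vartheta\pm i\varepsilon$. Let $\mathcal C$ be the positively oriented boundary of the triangle with vertices $-1/T$ and $\vartheta\pm i\varepsilon$. The angle at $-1/T$ is bounded below, so
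$$|\lambda_k-\zeta|\ge c(\lambda_k+1/T)\quad(k\ge1,\ \zeta\in\mathcal C),\qquad \oint_{\mathcal C}e^{-cT|\zeta|}|d\zeta|\lesssim 1/T.\tag{8}$$

Call a $T$-dependent entire function $f$, real on $\mathbb R$, *admissible* if $|f(\zeta)|+|f'(\zeta)|/T\le Ce^{-cT|\zeta|}$ on the closed triangle. Define
$$f_{p,\eta}(\zeta)=(T\zeta)^p(1-\eta\zeta)^{2T-p},\qquad f_p=f_{p,2},\qquad\text{so that}\quad \partial_\eta f_{p,\eta}=-\tfrac{2T-p}{T}f_{p+1,\eta}.$$
A point of the triangle has the form $\zeta=-(1-r)/T+r\zeta'$ with $r\in[0,1]$. It satisfies $|1-\eta\zeta|\le1+3/T-r(1-\varrho)$, $\operatorname{Re}\zeta\ge r\vartheta-1/T$ and $|\zeta|\le1/T+2r$. Hence $f_{p,\eta}$ is admissible for $p\le2$, uniformly over $\eta\in\mathcal I$. So is $e^{-c_0T\zeta}$ for any fixed $c_0>0$.

### B.3. Power-law sums

**Lemma 9.** *Let $\omega_k\asymp k^{-u}$ be positive weights with $u>1$, and fix $c,M>0$. For large $T$, uniformly over $\eta\in\mathcal I$ and $p\in\{0,1,2\}$,*
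$$\sum_k\omega_ke^{-cT\lambda_k}\asymp\sum_{\lambda_k\le1/T}\omega_k\asymp\sum_{k\ge2}\omega_kf_{p,\eta}(\lambda_k)\asymp T^{-(u-1)/\alpha},$$
$$\sum_k\frac{\lambda_k}{\lambda_k+1/T}\asymp T^{1/\alpha},\qquad \sum_k\frac{\lambda_kb_k^2}{(\lambda_k+1/T)^2}\asymp\sum_{\lambda_k\ge M/T}\frac{b_k^2}{\lambda_k}\asymp q(T).$$

**Proof.** For the sums not involving $f_{p,\eta}$, split at $k\asymp T^{1/\alpha}$ and compare with integrals. For the remaining sum, admissibility gives the upper bound. The indices with $\lambda_k\le1/T$ give the lower bound, because there $f_{p,\eta}(\lambda_k)\gtrsim(T\lambda_k)^p$. Negative terms require $\lambda_k>1/3$ and are exponentially small in total. ∎

For the weights $b_k^2$, $\lambda_kb_k^2$ and $\lambda_k$, the first line has order $T^{-\rho}$, $T^{-\rho-1}$ and $T^{-s}$ respectively.

## Appendix C. The infinite-width loss near the stability edge

The score $F_{n,T}=-L'_{n,T}/T$ is decreasing in $\eta$, and
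$$2L_{n,T}(\eta)=w(\mu\eta-1)^{2T}+\nu_n(f_{0,\eta}),\qquad F_{n,T}(\eta)=-w\mu(\mu\eta-1)^{2T-1}+\tfrac1T\nu_n(f_{1,\eta}).\tag{9}$$
The same formulas hold at infinite width, with $(b_1^2,1,\nu)$ in place of $(w,\mu,\nu_n)$. For large $T$ that score is positive at $1$ and negative at $2$. Lemma 9 then gives, as in [1],
$$b_1^2(\eta_{\infty,T}-1)^{2T-1}=\tfrac1T\nu(f_{1,\eta_{\infty,T}})\asymp T^{-\rho-1},\qquad \eta_{\infty,T}=2-\frac{(\rho+1)\log T+O(1)}{2T}.\tag{10}$$

A quadratic approximation of $\mathcal R_T$ holds only within distance about $1/T$ of the optimum. We need a formula valid farther away. Put
$$x(\eta)=2T\log\frac{\eta-1}{\eta_{\infty,T}-1},\qquad \psi(x)=e^x-1-x\gtrsim\min\{x^2,|x|\}.$$

**Lemma 10 (Regret).** *There is $\varepsilon_0>0$ such that, for large $T$,*
$$\mathcal R_T(\eta)\asymp T^{-\rho-1}\psi(x(\eta))\qquad\text{if }|\eta-\eta_{\infty,T}|\le\varepsilon_0,\tag{11}$$
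$$\mathcal R_T(\eta)\lesssim(\eta-1)^{2T}+T^{-\rho}(2-\eta)\qquad\text{if }1\le\eta\le2.\tag{12}$$

**Proof.** Write $\delta=\eta-\eta_{\infty,T}$, $r=\eta_{\infty,T}-1$ and $x=x(\eta)$. Since $L'_{\infty,T}(\eta_{\infty,T})=0$, the regret is the sum of the first-order Taylor remainders of the two terms in (9). The bulk term has second derivative $O(T^{-\rho})$ on $\mathcal I$. Using $r^{2T}\asymp T^{-\rho-1}$ and $2T\delta/r=x+O(T\delta^2)$, we get
$$2\mathcal R_T(\eta)=b_1^2r^{2T}\big(e^x-1-2T\delta/r\big)+O(T^{-\rho}\delta^2)=b_1^2r^{2T}\big(\psi(x)+O(T\delta^2)\big).$$
As $|x|\asymp T|\delta|$, we have $T\delta^2\lesssim(1/T+|\delta|)\psi(x)$. This proves (11).

For (12), note that $\nu(f_{0,\eta})$ decreases on $\mathcal I$ with slope $O(T^{-\rho})$. Hence $2L^*_{\infty,T}\ge\nu(f_{0,2})\ge\nu(f_{0,\eta})-CT^{-\rho}(2-\eta)$. ∎

## Appendix D. Bias and fluctuations of the bulk

For admissible $f$, let $\bar f=f\,\mathbf 1_{(-\infty,\vartheta)}$, and denote its divided differences by brackets. Put $\pi_k=\lambda_kb_k^2$ and
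$$V(f)=\sum_{j,k}\sqrt{\lambda_j\lambda_k}\,b_jb_k\,\bar f[\lambda_j,\lambda_k]\,\Xi_{jk},\qquad B(f)=\frac1n\sum_{j,k}\lambda_j\pi_k\,\bar f[\lambda_j,\lambda_k,\lambda_k].$$

**Lemma 11 (Bulk expansion).** *Let $T\to\infty$ with $T=o(n^\alpha)$. Uniformly over admissible $f$ with given constants, $|B(f)|\lesssim m$ and*
$$\nu_n(f)-\nu(f)=V(f)+B(f)+o_p(m).$$

**Proof.** Write $d=T^{1/\alpha}$ and $q=q(T)$, so that $m=dq/(nT)$. Set
$$D=\Sigma+T^{-1}I,\qquad H=\Sigma D^{-1},\qquad E=D^{-1/2}(A_n-\Sigma)D^{-1/2}.$$
Then $E=\frac1n\sum_r y_ry_r^\top-H$ with $y_r$ i.i.d. $N(0,H)$. Since $\|H\|\le1$ and $\operatorname{tr}H\asymp d=o(n)$, (6) gives $\|E\|=o_p(1)$.

For $\zeta\in\mathcal C$, put $J=D(\Sigma-\zeta)^{-1}$ and $u=JD^{-1/2}b$. Transposes are taken without complex conjugation. By (8) and Lemma 9, $\|J\|\le C$ and $\|H^{1/2}u\|^2\lesssim q$. We have $A_n-\zeta=D^{1/2}(J^{-1}+E)D^{1/2}$ and
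$$(J^{-1}+E)^{-1}=J-JEJ+JE(J^{-1}+E)^{-1}EJ.$$
W.h.p. $(J^{-1}+E)^{-1}=J+O(\|E\|)$ on all of $\mathcal C$. On that event,
$$b^\top\big[(A_n-\zeta)^{-1}-(\Sigma-\zeta)^{-1}\big]b=-u^\top Eu+Y+O(\|E\|\,\|Eu\|^2),\qquad Y:=(Eu)^\top J(Eu).\tag{13}$$

Now $Eu=\frac1n\sum_r\xi_r$, where $\xi_r=y_r(y_r^\top u)-Hu$ are i.i.d. and centered. Gaussian moment bounds and Wick's formula give, for every deterministic $h$,
$$\mathbb E\|\xi_1\|^4\lesssim d^2q^2,\qquad \mathbb E|h^\top\xi_1|^2\lesssim q\|h\|^2,\qquad \mathbb E\,\xi_1\xi_1^\top=(u^\top Hu)H+Huu^\top H.$$
Hence $\mathbb E\|Eu\|^2\lesssim dq/n$, and $\mathbb EY=\mathcal D(\zeta)\mathcal Q(\zeta)/n+O(q/n)$, where
$$\mathcal D(\zeta)=\sum_j\frac{\lambda_j}{\lambda_j-\zeta}=O(d),\qquad \mathcal Q(\zeta)=\sum_k\frac{\pi_k}{(\lambda_k-\zeta)^2}=O(q).$$
Separating the terms $r=r'$ and $r\ne r'$ in $Y=n^{-2}\sum_{r,r'}\xi_r^\top J\xi_{r'}$ gives
$$\mathbb E|Y-\mathbb EY|^2\lesssim \frac{d^2q^2}{n^3}+\frac{dq^2}{n^2}=o\big((dq/n)^2\big).$$
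All these bounds are uniform on $\mathcal C$.

Multiply (13) by $-f(\zeta)/(2\pi i)$ and integrate over $\mathcal C$. W.h.p. the left side becomes $\nu_n(f)-\nu(f)$. By the residue formula for divided differences, $-u^\top Eu$ yields $V(f)$, and
$$B(f)=-\frac1{2\pi i\,n}\oint_{\mathcal C}f\,\mathcal D\,\mathcal Q\,d\zeta=O(m).\tag{14}$$
The remainder is at most
$$C\oint_{\mathcal C} e^{-cT|\zeta|}\big(|Y-\mathbb EY|+q/n+\|E\|\,\|Eu\|^2\big)|d\zeta|.$$
This bound does not depend on $f$, and it is $o_p(m)$ by (8) and Markov's inequality. ∎

**Lemma 12 (Sizes of the two terms).** *For admissible $f$, $\mathbb EV(f)^2\lesssim v^2$. Moreover $\mathbb EV(f_0)^2\asymp v^2$ and $B(f_0)\ge cm$. If $\rho>1$, then also $B(f_1)\ge cm$.*

**Proof.** We have $\mathbb EV(f)^2=\frac2n\sum_{j,k}\pi_j\pi_k\bar f[\lambda_j,\lambda_k]^2$. For eigenvalues $x\le y$ we claim that
$$|\bar f[x,y]|\le \frac{Ce^{-cTx}}{y+1/T}.$$
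If $x=y=1$, the left side is zero. If $x<y=1$ or $y\ge2x+1/T$, then $y-x\gtrsim y+1/T$ and the bound on $f$ applies. Otherwise use the bound on $f'$ together with $Ty+1\le2Tx+2$. The claim and Lemma 9 give $\mathbb EV(f)^2\lesssim q(T)T^{-\rho-1}/n=v^2$.

For the lower bounds, take $\lambda_j\le1/T$ and $\lambda_k\ge M/T$. For large $T$ we have $f_0(\lambda_j)\ge e^{-5}$. For a large fixed $M$, admissibility gives $|\bar f_0(\lambda_k)|+\lambda_k|\bar f_0'(\lambda_k)|\le e^{-5}/2$. Therefore
$$|\bar f_0[\lambda_j,\lambda_k]|\ge c/\lambda_k,\qquad \bar f_0[\lambda_j,\lambda_k,\lambda_k]\ge c/\lambda_k^2 .$$
By Lemma 9, these pairs contribute at least $cv^2$ to the variance and at least $cm$ to $B(f_0)$. Every other term of $B(f_0)$ with $j\ge2$ is nonnegative, by convexity of $f_0$ if $k\ge2$ and by $f_0\ge0$ if $k=1$. The terms with $j=1$ sum to $O(q(T)/(nT))=o(m)$, by (14) with $\mathcal D$ replaced by its first summand.

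If $\rho>1$, then $q_\infty=\sum_kb_k^2/\lambda_k$ is finite. On $\mathcal C$,
$$|\mathcal Q(\zeta)-q_\infty|\lesssim\sum_k\frac{b_k^2}{\lambda_k}\min\{1,|\zeta|/\lambda_k\},$$
which is bounded and tends to zero with $|\zeta|$. So (14) gives $B(f_1)=\frac{q_\infty}n\sum_{j\ge2}\lambda_jf_1(\lambda_j)+o(m)$. Lemma 9 completes the proof. ∎

**Corollary 13 (Random stepsizes).** *Let $T\to\infty$ with $T=o(n^\alpha)$, and let $\eta$ be any random sequence tending to $2$ in probability. For $p=0,1$,*
$$\nu_n(f_{p,\eta})-\nu(f_{p,\eta})=V(f_p)+B(f_p)+o_p(\Delta).\tag{15}$$
*If $T\le n$, then also*
$$\frac{\nu_n(f_{1,\eta})}{\nu(f_{1,\eta})}=1+O_p(\Gamma),\qquad\text{and w.h.p.}\quad c(1+\Gamma)\le\frac{\nu_n(f_{1,\eta})}{\nu(f_{1,\eta})}\le C(1+\Gamma).\tag{16}$$

**Proof.** Differentiating in $\eta$ gives $|B(f_{p,\eta})-B(f_p)|\lesssim|\eta-2|\,m$. By Cauchy–Schwarz and Lemma 12,
$$|V(f_{p,\eta})-V(f_p)|^2\le4|\eta-2|\int_{\mathcal I}V(f_{p+1,\eta'})^2\,d\eta'=o_p(v^2).$$
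With Lemma 11, this proves (15) and the first part of (16).

If $\rho\le1$, the second part follows from $\Gamma\to0$. If $\rho>1$, then (5) gives $\nu_n(f_{1,\eta})=\nu(f_{1,\eta})+B(f_1)+o_p(T^{-\rho}+m)$. The two main terms are positive, of orders $T^{-\rho}$ and $m$, and $T^{-\rho}+m\asymp T^{-\rho}(1+\Gamma)$. ∎

## Appendix E. The finite-width optimal stepsize

**Lemma 14 (Localization).** *Let $T\to\infty$ and $t=T\wedge n$. W.h.p.,*
$$c\,\frac{\log T}T\le2-\mu\eta_{n,T}\le C\,\frac{\log t}t.$$

**Proof.** Apply (16) at horizon $t$ with $\eta=2$. W.h.p. $\int tx(1-2x)^{2t-1}d\nu_n\ge ct^{-\rho}$. The points $x>x_0:=M\log t/t$ contribute $O(t^{-cM})$ to this integral. For large $M$ we conclude that $\int_{[0,x_0]}x\,d\nu_n\ge ct^{-\rho-1}$.

Take $\eta$ with $\mu\eta=2-M'\log t/t$. Every eigenvalue $x$ that contributes negatively to the score satisfies $|1-\eta x|\le\mu\eta-1$. Hence
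$$F_{n,T}(\eta)\ge ct^{-\rho-1}(1-3x_0)^{2T-1}-\mu\|b\|^2(\mu\eta-1)^{2T-1}.$$
Since $2T-1\ge t$, the ratio of the two powers is at least $t^{(M'-3M)/2}$ when $M'>3M$. For large $M'$ the score is therefore positive, which proves the upper bound.

Next, $F_{n,T}(2/\mu)=-w\mu+O(1/T)<0$ w.h.p., so $\eta_{n,T}\in\mathcal I$. The equation $F_{n,T}(\eta_{n,T})=0$ now gives $(\mu\eta_{n,T}-1)^{2T-1}\le C/T$. This implies the lower bound. ∎

Split $x(\eta_{n,T})=y_n+u_n$, where $y_n=x(\mu\eta_{n,T})$, and put $\tau_n=T/\sqrt n$. By (7) and Lemma 14,
$$u_n=2T\log\frac{\eta_{n,T}-1}{\mu\eta_{n,T}-1}=-4\sqrt2\,\tau_n\big(Z_n+o_p(1)\big).\tag{17}$$

**Lemma 15.** *If $T\le n$, then*
$$y_n=O_p(\log(1+\Gamma)),\qquad y_n=\log(1+\Gamma)+O_p(1),\qquad \psi(y_n)=O_p(\Gamma).$$
*If $T>n$, then $y_n=o_p(\tau_n)$. In both cases (2) holds.*

**Proof.** Let $\delta=\eta_{n,T}-\eta_{\infty,T}$. By Lemma 14, $2T\delta=(1+o_p(1))(y_n+u_n)$. So (2) follows from (17) and the claims on $y_n$.

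If $T>n$, both $\mu\eta_{n,T}$ and $\eta_{\infty,T}$ are within $C\log n/n$ of $2$ w.h.p. Thus $y_n=O_p(T\log n/n)=o_p(\tau_n)$.

If $T\le n$, let $\Lambda$ be the logarithm of the ratio in (16) at $\eta=\eta_{n,T}$. By (16), $\Lambda=O_p(\Gamma)$ and $\Lambda=\log(1+\Gamma)+O_p(1)$, hence also $\Lambda=O_p(\log(1+\Gamma))$. Dividing the finite-width root equation by the infinite-width one gives
$$\frac{2T-1}{2T}\,y_n=\Lambda+\log\frac{\nu(f_{1,\eta_{n,T}})}{\nu(f_{1,\eta_{\infty,T}})}+\log\frac{b_1^2}{w\mu}=\Lambda+O(|\delta|)+O_p(n^{-1/2}).$$
Since $|\delta|\le|y_n|/T+O_p(n^{-1/2})$ w.h.p., we get $y_n=\Lambda+O_p(|\Lambda|/T+n^{-1/2})$. The first two claims follow from (5). For the third, use $\psi(y)\le y^2e^{|y|}$ when $\Gamma\le1$, and $\psi(y)\le e^{|y|}$ when $\Gamma>1$. ∎

## Appendix F. The loss gap: proof of Theorem 1

Lemma 15 proved (2). By passing to subsequences, it remains to treat $T=o(n^\alpha)$ and $T\gtrsim n^\alpha$.

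### F.1. Horizons $T=o(n^\alpha)$

Abbreviate $\eta=\eta_{n,T}$, $\eta_\infty=\eta_{\infty,T}$ and $\delta=\eta-\eta_\infty$. By (2) and (5),
$$T^{-\rho}\delta=-2T^{-\rho}\Xi_{11}+o_p(\Delta)=O_p(\Delta).$$
Use the root equations to rewrite the top modes in (9):
$$\begin{aligned}2(L^*_{n,T}-L^*_{\infty,T})={}&\big[\nu_n(f_{0,\eta})-\nu(f_{0,\eta})\big]+\big[\nu(f_{0,\eta})-\nu(f_{0,\eta_\infty})\big]\\&+\frac1T\Big[\frac{\mu\eta-1}{\mu}\,\nu_n(f_{1,\eta})-(\eta_\infty-1)\,\nu(f_{1,\eta_\infty})\Big].\end{aligned}$$
The first bracket is given by (15). The second is $-2\nu(f_1)(1+o_p(1))\delta=4\nu(f_1)\Xi_{11}+o_p(\Delta)$. By (15), the third is $O_p(\Delta)+O\big(T^{-\rho}(|\delta|+|\mu-1|)\big)=O_p(\Delta)$, and it carries a factor $1/T$. Therefore
$$L^*_{n,T}-L^*_{\infty,T}=\big\{\tfrac12V(f_0)+2\nu(f_1)\Xi_{11}\big\}+\tfrac12B(f_0)+o_p(\Delta).$$

The two terms in braces are uncorrelated, because $\bar f_0[1,1]=0$. By Lemma 12 and $T^{-\rho}n^{-1/2}\lesssim v$, their sum has variance $\sigma_n^2\asymp v^2$. This sum is an average of $n$ i.i.d. centered Gaussian quadratic forms, each with kurtosis at most $15$. Lyapunov's theorem gives (3), with $\mathfrak m_n=B(f_0)/2$.

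Every subsequential limit law of $(L^*_{n,T}-L^*_{\infty,T})/\Delta$ is thus a nondegenerate Gaussian or a positive constant. Neither has an atom at zero, so $a_{n,T}=\Theta_p(\Delta)$.

### F.2. Horizons $T\gtrsim n^\alpha$

Here $\Delta\asymp n^{-\alpha}q(n^\alpha)\asymp n^{-\alpha}\sum_{k\le n}k^{\alpha-\beta}$ and $L^*_{\infty,T}\lesssim\Delta$. Let $U=e^{-tA_n}$ for a deterministic $t\asymp T$. Changing the signs of the vectors $g_k$ preserves their joint law. Hence, for any signs $\epsilon_k$,
$$(U_{jk})_{j,k}\overset d=(\epsilon_j\epsilon_kU_{jk})_{j,k}.\tag{18}$$

**Upper bound.** Since $e^{-tx}\le(1+tx)^{-1}$,
$$U_{kk}\le\langle e_k,(I+tA_n)^{-1}e_k\rangle=\min_\theta\big\{\|e_k-X_n\theta\|^2+\|\theta\|^2/t\big\}.$$
For $k\le n'=\lfloor n/2\rfloor$, let $g$ be the component of $g_k$ orthogonal to the other $g_j$ with $j\le n'$. Take $\theta=\sqrt{n/\lambda_k}\,g/\|g\|^2$. Then $X_n\theta$ agrees with $e_k$ in the first $n'$ coordinates. As $\|g\|^2\sim\chi^2_{n-n'+1}$, we have $\mathbb E\|\theta\|^2\lesssim1/\lambda_k$. By independence, the other coordinates contribute $n^{-1}\sum_{j>n'}\lambda_j\,\mathbb E\|\theta\|^2$ in expectation. Together with $U_{kk}\le1$, this gives for all $k$
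$$\mathbb EU_{kk}\lesssim\min\{1,(k/n)^\alpha\}.\tag{19}$$
By (18), $\mathbb E\langle b,Ub\rangle=\sum_kb_k^2\,\mathbb EU_{kk}\lesssim\Delta$. W.h.p. $2L^*_{n,T}\le2L_{n,T}(\frac12)\le\langle b,e^{-TA_n}b\rangle$. Hence $a_{n,T}=O_p(\Delta)$.

**Lower bound from the approximation error.** Keeping only $2n$ coordinates,
$$2L^*_{n,T}\ge\lambda_{2n}\min_\theta\sum_{k\le2n}\big(b_k/\sqrt{\lambda_k}-\langle g_k,\theta\rangle\big)^2.$$
The minimum is the squared distance from a fixed vector of $\mathbb R^{2n}$ to a uniformly random $n$-dimensional subspace. It equals $(\frac12+o_p(1))\sum_{k\le2n}b_k^2/\lambda_k$. So $L^*_{n,T}\ge c\Delta$ w.h.p. If $\rho\ge1$ or $T/n^\alpha\to\infty$, then $L^*_{\infty,T}=o(\Delta)$ and the proof is complete.

**Lower bound when $\rho<1$ and $T\asymp n^\alpha$.** Now both losses have order $\Delta\asymp n^{1-\beta}\asymp T^{-\rho}$, and we must rule out cancellation. Take $t=(4+\iota)T$ with a fixed $\iota\in(0,1)$.

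First consider the diagonal of $U$. The spectral measure of $A_n$ at $e_k$ is a probability measure with mean $\hat\lambda_k=\lambda_k(1+\Xi_{kk})$. Jensen's inequality gives
$$U_{kk}\ge e^{-t\hat\lambda_k}\ge e^{-t\lambda_k}(1-t\lambda_k\Xi_{kk}).$$
Let $p_k$ be the mass of this measure at zero. If $p_k\ge\frac12$, remove mass $\frac12$ from zero before applying Jensen's inequality. This gives the stronger bound
$$U_{kk}\ge\tfrac12+\tfrac12e^{-2t\hat\lambda_k}=e^{-t\hat\lambda_k}+\tfrac12\big(1-e^{-t\hat\lambda_k}\big)^2.$$
Since $\sum_k(1-p_k)=\operatorname{rank}A_n\le n$, at least $n$ indices $k\le3n$ have $p_k\ge\frac12$. By a chi-square tail bound and a union bound, w.h.p. $t\hat\lambda_k\ge c$ for all $k\le3n$. The terms containing $\Xi_{kk}$ sum to $O_p(T^{-\rho}n^{-1/2})$ by Lemma 9. Hence, with $c_*>0$ independent of $\iota$,
$$\sum_kb_k^2U_{kk}\ge\langle b,e^{-t\Sigma}b\rangle+c_*\Delta-o_p(\Delta).\tag{20}$$

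Next consider the off-diagonal part $\langle b,Ub\rangle-\sum_kb_k^2U_{kk}$. By (18), inserting independent uniform signs does not change its law. Given $U$, it then has mean zero and variance $4\sum_{j<k}b_j^2b_k^2U_{jk}^2$. Because $0\preceq U\preceq I$, we have $U_{jk}^2\le U_{jj}U_{kk}$ and $\sum_kU_{jk}^2\le U_{jj}$. Split the sum at $k=hn$, where $h=n^{-1/(2\beta)}$. By (19), the conditional variance is at most
$$2\Big(\sum_{k\le hn}b_k^2U_{kk}\Big)^2+C(hn)^{-\beta}\sum_jb_j^2U_{jj}=O_p\big(h^{2\alpha(1-\rho)}+n^{-1/2}\big)\Delta^2.$$
So the off-diagonal part is $o_p(\Delta)$, and (20) holds with $\langle b,Ub\rangle$ on the left.

Finally we return to GD. Since $\eta_{n,T}\to2$ in probability, w.h.p. $(1-\eta_{n,T}x)^{2T}\ge e^{-tx}$ on a fixed interval $[0,x_\iota]$ with $x_\iota>0$. Thus $2L^*_{n,T}\ge\langle b,Ub\rangle-\|b\|^2e^{-tx_\iota}$. On the other hand, Lemma 9 gives for large $T$
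$$2L^*_{\infty,T}\le2L_{\infty,T}(2-\iota)\le\langle b,e^{-(4-2\iota)T\Sigma}b\rangle+\|b\|^2(1-\iota)^{2T}\le\langle b,e^{-t\Sigma}b\rangle+C\iota\Delta,$$
with $C$ independent of $\iota$. Choosing $C\iota<c_*/2$ gives $a_{n,T}\ge c\Delta$ w.h.p. ∎

We record two consequences, valid for every $T\to\infty$ and every fixed $c_0>0$:
$$\int e^{-c_0Tx}\,d\nu_n(x)=O_p(T^{-\rho}+\Delta),\qquad L^*_{n,T}=\Theta_p(T^{-\rho}+\Delta).\tag{21}$$
For $T=o(n^\alpha)$ they follow from Lemmas 11 and 12, (3) and (5). For $T\gtrsim n^\alpha$ they were shown in Section F.2.

## Appendix G. The threshold: proof of Theorem 2

By (11) and Theorem 1,
$$\frac{c_{n,T}}{a_{n,T}}=\Theta_p(1)\cdot\frac{\psi(y_n+u_n)}{T\Gamma},\qquad T\Gamma\gtrsim\tau_n.\tag{22}$$
When $1\lesssim\tau_n\le\log^2n$, the definition of $\Gamma$ gives
$$\Gamma\asymp n^{-1/2}\ \ (\rho<1),\qquad \Gamma\asymp\sqrt{\frac{\log n}n}\ \ (\rho=1),\qquad \Gamma=n^{\max\{\frac{\rho-3}4,\frac{\rho-s-2}2\}+o(1)}\ \ (\rho>1).\tag{23}$$
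Every subsequence has a further subsequence of one of the following four types.

**Case 1: $\tau_n\to0$.** Use the identity $\psi(y+u)=e^u\psi(y)+\psi(u)+y(e^u-1)$. Lemma 15 and (17) give $\psi(y_n+u_n)=O_p(\Gamma+\tau_n^2)$. Hence $c_{n,T}/a_{n,T}=O_p(1/T+\tau_n)=o_p(1)$.

**Case 2: $\rho<1$ and $\tau_n\to\tau\in(0,\infty)$.** Here $y_n=o_p(1)$, $u_n\Rightarrow N(0,32\tau^2)$ and $T\Gamma\asymp1$. Since $\psi$ vanishes only at zero, the ratio (22) is $\Theta_p(1)$.

**Case 3: $\rho\ge1$, $\tau_n\gtrsim1$ and $\tau_n/\ell_n\to\tau<\infty$.** The linear part of $\psi$ is negligible, because
$$\frac{|1+y_n+u_n|}{T\Gamma}=O_p\Big(\frac1T+\frac1{\sqrt n\,\Gamma}\Big)=o_p(1).$$
By Lemma 15, the exponential part is $\Theta_p(1)\,e^{u_n}/\Omega$, where $\Omega=T\Gamma/(1+\Gamma)$. By (23), $\log\Omega=(\kappa+o(1))\ell_n$. Therefore
$$\frac{c_{n,T}}{a_{n,T}}=\exp\Big(\ell_n\big[-4\sqrt2\,\tau Z_n-\kappa+o_p(1)\big]\Big)+o_p(1).$$
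As $\ell_n\to\infty$ and $\kappa>0$, this proves (ii) for such sequences.

**Case 4: $\tau_n/\ell_n\to\infty$.** We have $y_n=o_p(\tau_n)$. Indeed, for $T\le n$, Lemma 15 gives $y_n=o_p(1)$ if $\rho\le1$ and $y_n=O_p(\log n)$ if $\rho>1$. For $T>n$ the claim is part of that lemma.

We also have $\log(T\Gamma)=o(\tau_n)$. If $\tau_n\le\log^2n$, (23) bounds it by $C(\ell_n+\log\tau_n)$. Otherwise it is $O(\log T)=O(\log\tau_n+\log n)$.

Fix $z>0$. On $\{Z_n<-z\}$, the numerator in (22) is w.h.p. at least $e^{z\tau_n}$, so the ratio diverges. On $\{Z_n>z\}$, we have $y_n+u_n<0$ w.h.p., so the numerator is $O_p(\tau_n)$. The ratio is then $O_p(1/(\sqrt n\,\Gamma))$, which is $o_p(1)$ if $\rho\ge1$. Letting $z\downarrow0$ proves the statements for $\tau=\infty$.

Transfer is thus fast in Case 1 and in Case 3 with $\tau=0$, and it is not fast in the remaining cases. This proves (1). ∎

**Proof of Remark 3.** W.h.p. $\eta_{n,T}>1$, so the constrained minimizer is $\min\{\eta_{n,T},2\}$. The two conventions differ only when $\eta_{n,T}>2$. On that event both regrets are at least $b_1^2/2-o(1)$. By convexity, both loss gaps are at most $L_{n,T}(1)+L^*_{\infty,T}$, which is $o_p(1)$ by (7) and (21). So wherever the two ratios differ, both diverge. ∎

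## Appendix H. Transfer beyond the threshold

### H.1. Proof of Theorem 4

For $T<\sqrt n$ take $S=T$. Along these indices (4) forces $T=o(\sqrt n\,\ell_n)$, so Theorem 2 applies. From now on assume $T\ge\sqrt n$. Then (4) and (5) give $\sqrt n\,\Gamma_{n,T}\to\infty$. By Theorem 1, it suffices to show $\mathcal R_T(\eta)=o_p(\Delta_{n,T})$ for $\eta=\eta_{n,S}$.

**The case $\rho>1$.** Take $S=\lceil\sqrt n\rceil$. By Lemma 14 and (7), w.h.p. $\eta<2$ and $2-\eta\asymp n^{-1/2}\log n$. For $\rho>1$, $\Gamma_{n,T}$ is nondecreasing in $T$, so
$$\sqrt n\,\Gamma_{n,T}\ge\sqrt n\,\Gamma_{n,S}\ge n^{(\rho-1)/4}.$$
The second term of (12) is therefore $o_p(\Delta_{n,T})$.

For the first term, apply (10), (17) and Lemma 15 at horizon $S$:
$$(\eta-1)^{2S}=O_p\big(S^{-\rho-1}(1+\Gamma_{n,S})\big)=o_p(\Delta_{n,S}).$$
In particular $(\eta-1)^{2S}\le\frac12$ w.h.p. Since $\Delta_{n,S}\le(T/S)^\rho\Delta_{n,T}$,
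$$(\eta-1)^{2T}\le2^{1-T/S}(\eta-1)^{2S}\le2^{1-T/S}(T/S)^\rho\,o_p(\Delta_{n,T})=o_p(\Delta_{n,T}).$$

**The case $\rho\le1$.** Put
$$\omega=\min\big\{(\sqrt n\,\Gamma_{n,T})^{1/2},\ \log\log n\big\},\qquad S=\Big\lfloor\Big(\frac1T+\frac{\omega}{\sqrt n\log n}\Big)^{-1}\Big\rfloor.$$
Then $\omega\to\infty$ and $\sqrt n/2\le S=o(\sqrt n\log n)$. Also $h:=1/S-1/T\sim\omega/(\sqrt n\log n)$.

The function $\phi(r)=r\log(1/r)$ is concave with $\phi(0)=0$. Hence
$$h(\log S-1)\le\phi(1/S)-\phi(1/T)\le\phi(h),$$
and both bounds have order $\omega/\sqrt n$. By (10),
$$\eta_{\infty,T}-\eta_{\infty,S}=\tfrac{\rho+1}2\big(\phi(1/S)-\phi(1/T)\big)+O(n^{-1/2}).$$
By (2) and (5), $\eta-\eta_{\infty,S}=O_p(n^{-1/2})$. So w.h.p. $0<\eta_{\infty,T}-\eta\le C\omega/\sqrt n$. Since $\psi(x)\le|x|$ for $x\le0$, (11) gives w.h.p.
$$\mathcal R_T(\eta)\lesssim\frac{T^{-\rho}\omega}{\sqrt n}=\frac{\omega}{\sqrt n\,\Gamma_{n,T}}\,\Delta_{n,T}=o(\Delta_{n,T}).\qquad∎$$

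### H.2. Proof of Theorem 5

Since (4) fails, $\rho<1$ and there is a subsequence with $\sqrt n\lesssim T\lesssim n^{\alpha/2}$. We work along it, so that $\Delta\asymp T^{-\rho}n^{-1/2}$. Let $\mathbb P_\lambda$ be the law and $\eta(\lambda)$ the infinite-width optimum when the top eigenvalue is $\lambda$. For each fixed $\lambda$, the preceding results apply after dividing the covariance by $\lambda$.

**Fast transfer requires superefficiency.** Since $\tau_n\gtrsim1$, (11) shows that the regret at $\eta(\lambda)\pm1/(10\sqrt n)$ is at least $cT^{-\rho-1}\tau_n\asymp\Delta$. By convexity, the same holds farther from $\eta(\lambda)$. As $a_{n,T}=O_p(\Delta)$, a rule that is fast at $\lambda$ must satisfy
$$e_n(\lambda):=\mathbb P_\lambda\big(|\tilde\eta_n-\eta(\lambda)|\ge1/(10\sqrt n)\big)\to0.$$
Let $\Theta\subset[1,2]$ be the measurable set on which $e_n\to0$. We show that it is null.

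**The optima are separated.** For large $T$ and all $\lambda\in[1,2]$, the optimum lies in $(1/\lambda,2/\lambda)\subset\mathcal I$ and solves
$$b_1^2\lambda(\lambda\eta-1)^{2T-1}=\nu(f_{1,\eta})/T.$$
It is differentiable in $\lambda$ by the implicit function theorem, and $\partial_\eta\log\nu(f_{1,\eta})=O(1)$ by Lemma 9. Logarithmic differentiation gives $\eta+\lambda\eta'=O((1+|\eta'|)/T)$. Hence $\eta'(\lambda)=-\eta/\lambda+O(1/T)\le-\frac15$ for large $T$. So for $\lambda$ and $\lambda'=\lambda+n^{-1/2}$ in $[1,2]$, the open intervals of radius $1/(10\sqrt n)$ around the two optima are disjoint.

**The laws are close.** Only the first row of $X_n$ depends on $\lambda$. With $r=n^{-1/2}/\lambda$,
$$\mathrm{KL}(\mathbb P_{\lambda'}\|\mathbb P_\lambda)=\tfrac n2\big(r-\log(1+r)\big)\le\tfrac14.$$
By Pinsker's inequality, the total variation distance is below $\frac12$. Disjointness of the two intervals then gives $e_n(\lambda)+e_n(\lambda')\ge\frac12$. Integrating over $\lambda\in\Theta\cap(\Theta-n^{-1/2})$,
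$$\tfrac12\big|\Theta\cap(\Theta-n^{-1/2})\big|\le2\int_\Theta e_n(\lambda)\,d\lambda.$$
The right side tends to zero by dominated convergence. The left side tends to $|\Theta|/2$ by continuity of translation in $L^1$. Hence $|\Theta|=0$. ∎

### H.3. Proof of Theorem 6

The transferred rate is $\mu\eta_{n,T}$. If $T\le n$, then (11) and Lemma 15 give
$$\mathcal R_T(\mu\eta_{n,T})\asymp T^{-\rho-1}\psi(y_n)=O_p(\Delta/T).$$
If $T>n$, the root equation, the admissibility of $f_{1,\eta}$ and (21) give $(\mu\eta_{n,T}-1)^{2T}=O_p\big((T^{-\rho}+\Delta)/T\big)$. Combining (12), Lemma 14 and $T^{-\rho}\lesssim\sqrt n\,\Delta$,
$$\mathcal R_T(\mu\eta_{n,T})=O_p\Big(\frac{T^{-\rho}+\Delta}T+\frac{T^{-\rho}\log n}n\Big)=O_p\Big(\frac{\Delta\log n}{\sqrt n}\Big).$$
Dividing by $a_{n,T}=\Theta_p(\Delta)$ proves the theorem. ∎

### H.4. Proof of Corollary 7

Let $\eta=\eta_{n,\lceil\sqrt n\rceil}$, and let $\mu_N=1+O_p(n^{-1/2})$ be the target's top eigenvalue. Lemma 14, applied to the proxy, shows that w.h.p. $2-\mu_N\eta$ is positive and of order $n^{-1/2}\log n$. Applied to the target, it then gives $|\eta-\eta_{N,T}|=O_p(n^{-1/2}\log n)$.

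Since $T\ge n$, the top mode of $L_{N,T}(\eta)$ is w.h.p. at most $Ce^{-c\sqrt T}=o(T^{-\rho}n^{-1/2})$. By admissibility and (21), the bulk terms at $\eta$ and at $\eta_{N,T}$ differ by at most
$$C|\eta-\eta_{N,T}|\int e^{-cTx}\,d\nu_N(x)=O_p(n^{-1/2}\log n)\,(T^{-\rho}+\Delta_{N,T}).$$
The corollary follows from $L^*_{N,T}=\Theta_p(T^{-\rho}+\Delta_{N,T})$. ∎
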